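# On the Covariance of Graph Neural Network Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard initializations of Graph Neural Networks (GNNs) choose one variance for each weight matrix. We show that this is too little freedom. We study bias-free networks with a self weight and a neighbor weight in each layer, as in GraphSAGE, whose entries form independent Gaussian pairs. If the two weights are independent or positively correlated, then keeping the backward variance stable for every output gradient confines each node's influence to a bounded number of hops, at any depth.

We propose Libra, which ignores the graph and sets the correlation in layer $l$ to $\cos(\pi l(\sqrt5-1))$. Consider $L$ layers and a leaky ReLU of slope $1-O(L^{-1/2})$. On every connected graph, Libra keeps the forward variance, the Dirichlet energy and the backward variance within absolute constant factors. The backward bound holds at every width for random-sign output gradients, and at infinite width for every fixed output gradient. Influence travels on the order of $\sqrt L$ hops on regular graphs of fixed degree and large girth, and no stable graph-independent initialization in this class can guarantee more.

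With plain ReLU and a small neighbor scale, the forward variance is again stable on every graph and at every width. On a fixed graph at infinite width, oversmoothing then has the polynomial rate $\Theta(l^{-2})$, and a slowly decaying neighbor scale bounds the backward variance uniformly in depth.

## 1. Introduction

A deep network is usually initialized so that embeddings and gradients keep their variance from layer to layer. In a fully connected ReLU network one rule achieves both (He et al., 2015). Li et al. (2023) observed that message passing changes both variances. Their method, Virgo, assumes that different message paths are almost perfectly correlated. It derives two graph-dependent rules, one for the forward pass and another for the backward pass.

This leaves open whether one initialization can serve both passes on every graph. The difficulty is that a layer amplifies different eigenvectors of the graph by different amounts, while rescaling the layer corrects them all by the same amount. One can weaken message passing to order $1/L$ per layer (DeZoort & Hanin, 2023), but depth then no longer extends the range of the network. A single one-hop layer that uses its neighbors cannot be an isometry on all graphs (Kiani et al., 2024).

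We therefore let the layers compensate for one another. Give the self weight scale $1$, the neighbor weight scale $\varepsilon<1$, and the pair correlation $\cos\varphi$. The linear part of the layer multiplies the variance at eigenvalue $\lambda\in[-1,1]$ by $|1+\varepsilon\lambda e^{\mathrm i\varphi}|^2$. The logarithm of this factor has mean zero over $\varphi$ for every $\lambda$. Rotating $\varphi$ with depth thus balances all eigenvalues at once. The main work is to show that this balance survives the activation, which mixes the eigenvectors.

Our contributions concern the Gaussian initializations and bias-free networks of Section 2.

- We prove that a stable initialization without negative correlations has bounded reach (Theorem 3.3). This applies to every method that chooses only variances.
- We propose Libra. With a leaky ReLU scaled to the depth, it stabilizes both variances and prevents oversmoothing, with constants independent of the graph (Theorem 4.2). The backward upper bound needs either random-sign output gradients or infinite width.
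- We determine the optimal trade-off for graph-independent initializations. If the backward variance may change by a factor $e^s$, where $1/L\le s\le3$, the best reach that can be guaranteed is at most of order $s\sqrt L$. Libra attains this order on regular graphs of fixed degree and large girth, once $s\sqrt L$ is large (Theorems 3.4 and 4.2).
- We treat plain ReLU. On a fixed graph at infinite width, Libra with a small constant neighbor scale oversmooths at rate $l^{-2}$, as a network without message passing does. A slowly decaying scale also bounds the backward variance at all depths (Theorem 4.3).

## 2. Preliminaries

| Symbol | Meaning |
|---|---|
| $n,\ L,\ m_l$ | Number of nodes, depth, and width of layer $l$ |
| $A,\ u,\ \gamma$ | Normalized adjacency matrix, its top unit eigenvector, and its gap $1-\lambda_2$ |
| $H^l,\ h_i^l,\ K_l$ | Embedding matrix, its $i$-th row, and $H^l(H^l)^\top/m_l$ |
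| $\odot,\ \preceq,\ \lVert\cdot\rVert$ | Entrywise product, positive semidefinite (PSD) order, and Frobenius norm |
| $C,\ \kappa$ | Large and small positive constants, absolute unless stated otherwise |

### 2.1 Graph Neural Networks

Graphs are connected and undirected, with $n\ge2$ nodes and degrees $d_i$. Self-loops are allowed. Set $A_{ij}=(d_id_j)^{-1/2}$ for adjacent nodes and $A_{ij}=0$ otherwise. The spectrum of $A$ lies in $[-1,1]$, and the eigenvalue $1$ is simple, with $u_i\propto\sqrt{d_i}$.

The input $H^0$ is any fixed matrix with no zero row. The layers are those of GraphSAGE (Hamilton et al., 2017), without biases or normalization:
$$Z^l=H^{l-1}U^l+AH^{l-1}V^l,\qquad H^l=\sigma(Z^l),\qquad 1\le l\le L.$$
The case $U^l=0$ is the GCN (Kipf & Welling, 2017). The activation is
$$\sigma(x)=\sqrt{1-\eta}\,x+\sqrt\eta\,|x|,\qquad 0\le\eta\le\tfrac12 .$$
For $\eta=\frac12$ this is ReLU with He's factor $\sqrt2$ absorbed. For small $\eta$ it is a rescaled leaky ReLU of slope $1-\Theta(\sqrt\eta)$. The choice $\eta=\Theta(1/L)$ is the known scaling under which a deep fully connected network stays nonlinear without collapsing (Zhang et al., 2022; Li, Nica & Roy, 2022).

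In derivatives, the sign of $0$ is a fair coin, one per layer and channel. Since $\sigma$ is positively homogeneous, mean aggregation reduces to this model on multiplying row $i$ by $\sqrt{d_i}$.

The output is $f=H^Lw$, with an independent readout $w\sim N(0,I/m_L)$. The *output gradient* $r=\partial\,\mathrm{Loss}/\partial f\in\mathbb R^n$ is nonzero and is taken independent of the weights, as it is under the uniform-prediction assumption of Li et al. (2023). We track the forward variance, the Dirichlet energy, the backward variance and the influence:
$$F_l=\mathbb E\operatorname{tr}K_l,\qquad \mathcal E_l=\mathbb E\operatorname{tr}\big((I-A)K_l\big),$$
$$B_k(r)=\mathbb E\Big\|\frac{\partial (r^\top f)}{\partial H^k}\Big\|^2,\qquad 
\mathcal I^{k,l}_{ij}=\frac1{m_l}\mathbb E\Big\|\frac{\partial h_i^l}{\partial h_j^k}\Big\|^2 .$$
Thus $B_L(r)=\|r\|^2$, and $\mathcal I^{k,k}$ is the identity matrix. Oversmoothing means $\mathcal E_l/F_l\to0$. An input is *smooth* if $\mathcal E_0=0$, that is, if each of its columns is a multiple of $u$.

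### 2.2 Classic Initializations Used by GNNs

An *initialization* draws the pairs $(U^l_{tt'},V^l_{tt'})$ independently over $l,t,t'$, as centered Gaussians with covariance
$$\frac1{m_{l-1}}\begin{pmatrix}a_l&c_l\\c_l&b_l\end{pmatrix}.$$
Methods that choose only variances, such as the Gaussian forms of He initialization and Virgo, have $c_l=0$. Sharing one matrix between a node and its neighbors, with nonnegative mixing coefficients, gives $c_l\ge0$. Define
$$q_l(\lambda)=a_l+2c_l\lambda+b_l\lambda^2,\qquad G_{k,l}=\prod_{k<t\le l}q_t,$$
$$\Psi_l(M)=a_lM+c_l(AM+MA)+b_lAMA .$$
The map $\Psi_l$ preserves the PSD order. For every function $g$ on the spectrum,
$$\Psi_l(g(A))=(q_lg)(A),\qquad \operatorname{tr}\big(g(A)\Psi_l(M)\big)=\operatorname{tr}\big((q_lg)(A)M\big).\tag{1}$$

## 3. Forward and Backward Variance

We first give variance recursions that need no assumption on message paths, and then derive two limits on what an initialization can achieve. All proofs are in Appendix A.

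### 3.1 The Variance Decomposition

Fix a layer $k$ and a node $j$, and put
$$S_l=S_l^{k,j}=\frac1{m_l}\sum_{t=1}^{m_k}\mathbb E\Big[\frac{\partial H^l}{\partial H^k_{jt}}\Big(\frac{\partial H^l}{\partial H^k_{jt}}\Big)^{\!\top}\Big],\qquad T_l=\sum_jS_l^{k,j}.$$
Then $S_k=e_je_j^\top$, $T_k=I$, $\mathcal I_{ij}^{k,l}=(S_l)_{ii}$ and $B_k(r)=r^\top T_Lr$. Write $\Sigma_l=\Psi_l(K_{l-1})$, and let $z\sim N(0,\Sigma_l)$.

**Lemma 3.1.** *At all widths,*
$$\mathbb E[K_l\mid\text{earlier layers}]=(1-\eta)\Sigma_l+\eta M_l,\qquad S_l=(1-\eta)\Psi_l(S_{l-1})+\eta\widetilde S_l .$$
*Here $(M_l)_{ij}=\mathbb E_z|z_iz_j|$, and $\widetilde S_l$ is PSD with the same diagonal as $\Psi_l(S_{l-1})$. At a smooth input $S_l=\Psi_l(S_{l-1})$, so that $B_k(r)=r^\top G_{k,L}(A)r$.*

*Infinite width* means the limit $m_1,\dots,m_L\to\infty$, with the graph, input and depth fixed. In this limit, let $\theta_l$ be the largest angle between two vectors of a family with Gram matrix $\Sigma_l$.

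**Lemma 3.2.** *Suppose $a_lb_l>c_l^2$ for all $l$, and let $k\ge1$. At infinite width $K_l=(1-\eta)\Sigma_l+\eta M_l$ is deterministic, and*
$$S_l=(1-\eta_l)\Psi_l(S_{l-1})+\eta_l\,Q_l\odot\Psi_l(S_{l-1}).$$
*Here $Q_l$ is a correlation matrix and $0\le\eta_l\le\eta\min(1,n\theta_l)$. Neither depends on $k$ or $j$.*

### 3.2 Limits on the Reach of a Stable Initialization

**Theorem 3.3.** *Fix $s>0$ and a graph with an eigenvalue in $[-\frac12,\frac12]$. Take any initialization with all $c_l\ge0$, possibly depending on the graph. Suppose $e^{-s}\le B_0(r)/\|r\|^2\le e^s$ for every $r$ at smooth inputs. Then for every input, all widths, every $\eta$, every node $j$ and every $R\ge4s$,*
$$\sum_{i:\ \operatorname{dist}(i,j)\ge R}\mathcal I^{0,L}_{ij}\le e^s\Big(\frac{4es}{R}\Big)^R .$$

The depth does not appear in this bound, so a longer reach requires negative correlations.

Call a graph-independent initialization *$s$-stable* if $e^{-s}\le B_k(r)/B_l(r)\le e^s$ for all layers $k,l$, all $r$ and all graphs, at smooth inputs. This is weaker than stability at all inputs. By Lemma 3.1, and because the eigenvalues of cycles are dense in $[-1,1]$, it is equivalent to
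$$|\log G_{k,l}(\lambda)|\le s\qquad(0\le k<l\le L,\ |\lambda|\le1).\tag{2}$$

**Theorem 3.4.** *Take any $s$-stable initialization with $0<s\le3$. On every graph, at smooth inputs and all widths, every node $j$ and integer $R\ge1$ satisfy*
$$\sum_{i:\ \operatorname{dist}(i,j)>R}\mathcal I^{0,L}_{ij}\le C\,\frac{s+s^2L}{R^2}.$$

## 4. Proposed Libra Initialization

Libra stands for **L**ayer-**I**ndexed **B**alancing by **R**otating **A**ngles. Let $\tau=(\sqrt5-1)/2$ and $\varphi_l=2\pi\tau l$. Choose neighbor scales $\frac12\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$. Draw independent matrices $W^l,\widetilde W^l$ with i.i.d. $N(0,1/m_{l-1})$ entries, and set
$$U^l=W^l,\qquad V^l=\varepsilon_l\big(\cos\varphi_l\,W^l+\sin\varphi_l\,\widetilde W^l\big).$$
Then $q_l(\lambda)=|1+\varepsilon_l\lambda e^{\mathrm i\varphi_l}|^2$ and $a_lb_l>c_l^2$.

**Lemma 4.1.** *Under Libra, $\log G_{k,l}(\lambda)$ is a power series with no constant term, and its coefficient of $\lambda^p$ is at most $3\varepsilon_{k+1}^p$ in absolute value. Hence $|\log G_{k,l}|\le6\varepsilon_{k+1}$ on $[-1,1]$, and Libra is $6\varepsilon_1$-stable at every depth.*

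**Theorem 4.2.** *Use Libra with $\varepsilon_l=\varepsilon\le\frac12$, and put $\delta=C\varepsilon(1+\eta L)$. The following hold on every graph and for every input.*

**(a) Forward pass.** *At all widths and for all $l\le L$,*
$$e^{-\delta}F_0\le F_l\le e^\delta F_0,\qquad (1-\eta)^le^{-\delta}\mathcal E_0\le\mathcal E_l\le e^\delta\mathcal E_0 .$$
*With probability at least $1-C\sum_{l=1}^L1/m_l$, the realized values satisfy all these bounds up to a factor $2$.*

**(b) Backward pass at all widths.** *If $r$ has independent uniform $\pm1$ entries, then at every node $j$ and every layer $k$,*
$$e^{-\delta}\le\mathbb E\Big\|\frac{\partial(r^\top f)}{\partial h_j^k}\Big\|^2=\sum_i\mathcal I_{ij}^{k,L}\le e^\delta .$$
*For every fixed $r$, we have $B_k(r)\ge(1-\eta)^Le^{-\delta}\|r\|^2$.*

**(c) Backward pass at infinite width.** *For every $r$ and every $k\ge1$, we have $e^{-\delta}\le B_k(r)/\|r\|^2\le e^\delta$.*

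**(d) Reach at all widths.** *If $\varepsilon^2\gamma^2L\ge C\log n$, then $\mathcal I_{ij}^{0,L}\ge\kappa(1-\eta)^Lu_i^2u_j^2$ for all $i,j$. Separately, suppose the graph is simple and $\Delta$-regular, with $\Delta\ge2$ and girth greater than $2L+1$. There is $\kappa_\Delta>0$, depending only on $\Delta$, such that for integers $R\ge0$,*
$$\sum_{i:\ \operatorname{dist}(i,j)>R}\mathcal I^{0,L}_{ij}\ge\tfrac12(1-\eta)^Le^{-6\varepsilon}\qquad\text{whenever }R+1\le\kappa_\Delta\,\varepsilon\sqrt L .$$

When $\eta\le1/L$, we have $\delta=O(\varepsilon)$ and $(1-\eta)^L\ge\frac14$. The bounds in (a)–(c) are then independent of the graph and the depth. Taking $\varepsilon=s/6$ in (d) shows that the reach $s\sqrt L$ in Theorem 3.4 is attained. Taking $L^{-1/2}\ll\varepsilon\ll1$ makes the variance ratios tend to $1$ while the reach diverges.

For plain ReLU, $\delta$ grows with $L$ and a different argument is needed. Some collapse is also to be expected: without any message passing, ReLU drives correlations to $1$ at rate $l^{-2}$ (Hayou et al., 2019). Under Libra, message passing does not change this order.

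**Theorem 4.3.** *Use Libra with plain ReLU ($\eta=\frac12$) and $\varepsilon_1\le\frac1{20}$.*

**(a)** *For every graph, input, depth and choice of widths, $|\log(F_l/F_0)|\le C\varepsilon_1$.*

**(b)** *At infinite width, for every graph, input and $k\ge1$, the average of $B_k(r)/\|r\|^2$ over $r\in\{\pm1\}^n$ is at least $e^{-6\varepsilon_1}$.*

**(c)** *Fix a graph, a non-smooth input and a sequence of scales with $\inf_l l^{1/4}\varepsilon_l>0$. There is $C_*$, depending on these but not on $L$, such that at infinite width*
$$\frac1{C_*l^2}\le\mathcal E_l\le\frac{C_*}{l^2},\qquad\Big|\log\frac{B_k(r)}{\|r\|^2}\Big|\le C_*\sum_{t=1}^L\frac{\varepsilon_t}t$$
*for all $1\le k,l\le L$ and all $r$. Moreover, $\mathcal I_{ij}^{k,2k}\ge1/C_*$ for all nodes $i,j$ whenever $C_*\le k\le L/2$.*

With a constant scale, (c) gives polynomial upper and lower bounds on the backward variance. With $\varepsilon_l=1/(20\log^2(l+2))$ the series converges, so both variances are bounded above and below at all depths. The last assertion shows that message passing does not die out: arbitrarily deep blocks of layers still connect every pair of nodes.

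## 5. Related Work

**Graph Neural Networks.** Oono & Suzuki (2020) and Cai & Wang (2020) prove exponential oversmoothing under bounds on the weights, and Keriven (2025) studies its backward counterpart. Xu et al. (2018) measure influence by Jacobians; ours is a mean-square version. Remedies based on spectral stability include oscillator networks (Rusch et al., 2022), unitary convolutions (Kiani et al., 2024), state-space layers (Arroyo et al., 2025) and shaped stability curves (Zhu et al., 2026). These change the layer itself, so Theorem 3.4 does not restrict them. Libra changes only the initial values of a standard layer.

**Initialization methods.** Besides Virgo, graph-aware variances are chosen by Jaiswal et al. (2022), Kelesis et al. (2024) and Wang et al. (2025). The last of these proposes the three criteria of forward variance, backward variance and normalized Dirichlet energy. It proves that standard choices fail them and optimizes the variances numerically. Epping et al. (2024) avoid oversmoothing at infinite width by entering a chaotic phase.

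The closest rigorous work is DeZoort & Hanin (2023). For nonnegative aggregation at finite width, they derive a He rule and show that oversmoothing is exponential in the total aggregation strength, which they recommend keeping bounded. Under Libra this total may grow linearly with depth. Correlated weights were used in fully connected networks by Balduzzi et al. (2017) and Singh & Sreejith (2021).

Several of our tools are classical. Ordering equidistributed roots so that partial products stay moderate is a device from Richardson iteration (Fischer & Reichel, 1988). The fact that ReLU decreases the Dirichlet energy, used by Cai & Wang (2020), is an instance of the Beurling–Deny contraction property. We construct a layer-dependent energy that has this property and is also conserved by Libra's signed filters. The exponential weights in A.2 follow the Combes–Thomas method, and the tree estimate in A.5 follows Guarneri's approach to quantum transport.

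## 6. Conclusion

For networks with separate self and neighbor weights, the covariance of the two weights determines how far a stable Gaussian initialization can pass messages. Nonnegative covariances give bounded reach. A rotating covariance gives reach of order $\sqrt L$, which is optimal among graph-independent choices, and it requires no computation on the graph.

Three limitations remain. The backward upper bound for every fixed output gradient is proved only at infinite width. For plain ReLU, the constant $C_*$ depends on the graph and the input. Finally, the results describe the network at initialization, and we have not studied training or run experiments.

## Appendix A. Proofs

We first describe the linear part of the network. Choose $\alpha_l,\beta_l\in\mathbb R^2$ with $\|\alpha_l\|^2=a_l$, $\|\beta_l\|^2=b_l$ and $\langle\alpha_l,\beta_l\rangle=c_l$. Let $x_l(\lambda)=\alpha_l+\lambda\beta_l$, with coordinates $x_{l,1},x_{l,2}$. Then $\|x_l\|^2=q_l$ and
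$$\Psi_l(M)=\sum_{p=1}^2x_{l,p}(A)\,M\,x_{l,p}(A).$$
For $k<l$, put $\Phi=x_{k+1}\otimes\dots\otimes x_l$, so that $\|\Phi\|^2=G_{k,l}$. Applying each coordinate polynomial of $\Phi$ to $A$ gives the *linear influence*
$$\Lambda^{k,l}_{ij}:=\big(\Psi_l\cdots\Psi_{k+1}(e_je_j^\top)\big)_{ii}=\|\Phi(A)_{ij}\|^2.\tag{3}$$

### A.1 Lemmas 3.1 and 3.2

**Lemma 3.1.** Let a dot denote the derivative with respect to one entry of $H^k$. Condition on the layers before $l$. The column pairs $(z,y)$ of $(Z^l,\dot Z^l)$ are i.i.d., centered and jointly Gaussian. Their covariances are $\Sigma_l$ and $\Psi_l(\dot H^{l-1}(\dot H^{l-1})^\top/m_{l-1})$. The corresponding columns of $H^l$ and $\dot H^l$ are
$$\sqrt{1-\eta}\,z+\sqrt\eta\,|z|\qquad\text{and}\qquad\sqrt{1-\eta}\,y+\sqrt\eta\,\operatorname{sgn}(z)\odot y .$$
In their outer products, the cross terms change sign when $z$, $y$ and the coin are negated. They therefore have mean zero. The second moment matrix of $\operatorname{sgn}(z)\odot y$ is PSD and has the same diagonal as that of $y$. Summing over the entries of $h_j^k$ gives the recursions.

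At a smooth input, every column of every $Z^l$ is a multiple of $u$. All coordinates of $\operatorname{sgn}(z)$ then agree, so $\widetilde S_l=\Psi_l(S_{l-1})$. The formula for $B_k$ follows from (1). ∎

**Lemma 3.2.** By linearity, the sum defining $S_l$ equals the expectation for the single perturbation $\dot H^k=e_jv^\top$, where $v$ is an independent vector of random signs. Then $\dot H^k(\dot H^k)^\top/m_k=e_je_j^\top$, and the cross block $H^k(\dot H^k)^\top/m_k$ tends to $0$ in probability.

The joint Gram matrix of $(H^l,\dot H^l)$ is an average of $m_l$ conditionally i.i.d. terms. Their mean is a continuous function of the previous joint Gram matrix wherever $\Sigma_l$ has positive diagonal. This positivity holds in the limit by induction, because $\Sigma_l\succeq(a_l-c_l^2/b_l)K_{l-1}$ and the limiting $K_l$ has the diagonal of $\Sigma_l$. Gaussian moment bounds show that the second moment of the trace grows by at most a bounded factor per layer. Hence the Gram matrices converge in probability and in mean, layer by layer.

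If the limiting cross block is zero, then $y$ is independent of $z$. The next cross block is then zero as well, and
$$\widetilde S_l=\mathbb E[\operatorname{sgn}(z)\operatorname{sgn}(z)^\top]\odot\Psi_l(S_{l-1}).$$
Consider the event that the signs of $z$ are not all equal. Let $\eta_l$ be $\eta$ times its probability, and let $Q_l$ be the conditional second moment of $\operatorname{sgn}(z)$ on it (or $I$ if it is null). This gives the stated recursion. Two Gaussians at angle $\theta$ differ in sign with probability $\theta/\pi$, so a union bound gives the bound on $\eta_l$. ∎

### A.2 Theorem 3.3

For $t\ge1$, let $\Omega$ be diagonal with entries $t^{\operatorname{dist}(i,j)/2}$. The matrix $\Omega A\Omega^{-1}$ lies entrywise between $0$ and $\sqrt t\,A$, so its operator norm is at most $\sqrt t$. For $S=YY^\top$, using $c_l\ge0$,
$$\operatorname{tr}(\Omega^2\Psi_l(S))=a_l\|\Omega Y\|^2+2c_l\langle\Omega Y,\Omega AY\rangle+b_l\|\Omega AY\|^2\le q_l(\sqrt t)\operatorname{tr}(\Omega^2S).$$
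By Lemma 3.1, $S_l$ and $\Psi_l(S_{l-1})$ have the same diagonal. Therefore
$$\sum_it^{\operatorname{dist}(i,j)}\mathcal I_{ij}^{0,L}\le G_{0,L}(\sqrt t).$$

Let $\mu\in[-\frac12,\frac12]$ be an eigenvalue. The hypothesis places $G_{0,L}(1)$ and $G_{0,L}(\mu)$ in $[e^{-s},e^s]$. We have $\sqrt t-\mu\le2t(1-\mu)$ and $t-\mu^2\le2t(1-\mu^2)$. Since $b_l,c_l\ge0$, these bounds and Bernoulli's inequality give
$$\frac{q_l(\sqrt t)}{q_l(\mu)}\le1+2t\Big(\frac{q_l(1)}{q_l(\mu)}-1\Big)\le\Big(\frac{q_l(1)}{q_l(\mu)}\Big)^{2t}.$$
Thus $G_{0,L}(\sqrt t)\le e^{s+4st}$, and the tail is at most $e^{s+4st}t^{-R}$. Take $t=R/(4s)$. ∎

### A.3 Theorem 3.4

Write $G=G_{0,L}$. By (2), each $q_l$ lies in $[e^{-s},e^s]$ on $[-1,1]$. Hence
$$a_l+b_l=\tfrac12\big(q_l(1)+q_l(-1)\big)\le\sqrt{q_l(1)q_l(-1)}\,\cosh s .$$
Divide by $a_l=q_l(0)$, take logarithms and sum. Applying (2) to $G$ gives
$$\sum_l\log(1+b_l/a_l)\le2s+Ls^2/2 .$$
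Since $e^{-3}\le a_l\le e^3$ and $b_l\le e^3$, it follows that $b:=\sum_lb_l\le C(s+s^2L)$.

Cauchy–Schwarz gives $(q_l')^2\le4b_lq_l$, so $|(\log G)''|\le Cb$ on $[-1,1]$. By Taylor's formula, $|(\log G)'|\le2s/t+Cbt$ for $0<t\le1$. Optimizing over $t$ yields $|(\log G)'|^2\le C(s^2+sb)$. Differentiating the tensor product, with $k=0$ and $l=L$, gives
$$\|\Phi'\|^2=G\Big[\Big(\sum_l\frac{q_l'}{2q_l}\Big)^2-\sum_l\Big(\frac{q_l'}{2q_l}\Big)^2+\sum_l\frac{b_l}{q_l}\Big]\le C(s+s^2L).$$

Jackson's theorem states that an $M$-Lipschitz function on $[-1,1]$ is within $CM/R$ of a polynomial of degree at most $R$ (DeVore & Lorentz, 1993). The approximant is a convolution with a nonnegative kernel in the variable $\arccos\lambda$, so the same constant holds for functions with values in a Euclidean space.

Let $P$ be this approximant to $\Phi$. Then $P(A)_{ij}=0$ whenever $\operatorname{dist}(i,j)>R$. At smooth inputs $\mathcal I=\Lambda$, so by (3) and the spectral theorem the tail is at most
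$$\sum_i\|(\Phi-P)(A)_{ij}\|^2\le\sup_{[-1,1]}\|\Phi-P\|^2\le C(s+s^2L)/R^2.\qquad∎$$

### A.4 Lemma 4.1 and Three Consequences

Expanding the logarithm,
$$\log q_t(\lambda)=2\sum_{p\ge1}\frac{(-1)^{p+1}}p\,\varepsilon_t^p\lambda^p\cos(p\varphi_t).$$
Let $y$ be the integer nearest to $p\tau$. Then $(y-p\tau)(y+p/\tau)=y^2+yp-p^2$ is a nonzero integer, and $0<y+p/\tau\le\sqrt5\,p+\frac12\le3p$. Hence $|y-p\tau|\ge1/(3p)$. Summing a geometric series over any interval of integers $t$,
$$\Big|\sum_t\cos(p\varphi_t)\Big|\le\frac1{|\sin\pi p\tau|}\le\frac{3p}2.\tag{4}$$
The scales are nonincreasing, so Abel summation bounds $|\sum_{k<t\le l}\varepsilon_t^p\cos(p\varphi_t)|$ by $\frac{3p}2\varepsilon_{k+1}^p$. This is the coefficient bound. Finally, $\sum_{p\ge1}3\varepsilon^p\le6\varepsilon$ for $\varepsilon\le\frac12$. ∎

**Different eigenvalues decorrelate.** Let $\rho_t(\lambda,\mu)$ be the cosine of the angle between $x_t(\lambda)$ and $x_t(\mu)$. In an eigenbasis of $A$, the map $\Psi_t$ multiplies the entry at eigenvalues $(\lambda,\mu)$ by $\sqrt{q_t(\lambda)q_t(\mu)}\,\rho_t(\lambda,\mu)$. Under Libra,
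$$1-\rho_t(\lambda,\mu)^2=\frac{\varepsilon_t^2(\lambda-\mu)^2\sin^2\varphi_t}{q_t(\lambda)q_t(\mu)},$$
and the denominator is less than $6$. By (4) with $p=2$, we have $\sum_{k<t\le l}\sin^2\varphi_t\ge(l-k-3)/2$. Therefore
$$\prod_{k<t\le l}|\rho_t(\lambda,\mu)|\le2\exp\big(-\varepsilon_l^2(l-k)(\lambda-\mu)^2/24\big).\tag{5}$$

**Every pair has linear influence.** Project $\Phi(A)_{ij}$ onto the unit vector along $\Phi(1)$. The eigenvalue $1$ contributes $\|\Phi(1)\|u_iu_j\ge e^{-3/2}u_iu_j$. By (5), the others contribute at most $2e^{3/2}\exp(-\varepsilon_l^2(l-k)\gamma^2/24)$ in absolute value. Since $u_iu_j\ge n^{-2}$,
$$\Lambda_{ij}^{k,l}\ge\kappa u_i^2u_j^2\qquad\text{if }\varepsilon_l^2\gamma^2(l-k)\ge C\log n.\tag{6}$$

**Backward variance at infinite width.** Put $\Gamma_l=G_{l,L}(A)^{-1}$. Then $\Psi_l(\Gamma_{l-1})=\Gamma_l$ and $\Gamma_L=I$. For $l\ge1$, Lemma 4.1 gives $e^{-6\varepsilon_l}I\preceq\Gamma_l\preceq e^{6\varepsilon_l}I$. The entrywise product with $Q_l$ fixes $I$ and preserves the PSD order, so
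$$e^{-12\varepsilon_l}\Gamma_l\preceq Q_l\odot\Gamma_l\preceq e^{12\varepsilon_l}\Gamma_l .$$
The order-preserving linear map of Lemma 3.2 thus sends $\Gamma_{l-1}$ to a matrix between $e^{-C\varepsilon_l\eta_l}\Gamma_l$ and $e^{C\varepsilon_l\eta_l}\Gamma_l$. Compare $T_k=I$ with $\Gamma_k$ and iterate. For $k\ge1$ and every $r$,
$$\Big|\log\frac{B_k(r)}{\|r\|^2}\Big|\le6\varepsilon_k+C\sum_{k<l\le L}\varepsilon_l\eta_l.\tag{7}$$

### A.5 Theorem 4.2

**(a)** Let $g_l=1/G_{0,l}$, so that $q_lg_l=g_{l-1}$ and $e^{-6\varepsilon}\le g_l\le e^{6\varepsilon}$. Put $X_l=\operatorname{tr}(g_l(A)K_l)$. By (1), $X_{l-1}=\operatorname{tr}(g_l(A)\Sigma_l)$. The PSD matrices $M_l$ and $\Sigma_l$ have equal traces, so Lemma 3.1 gives
$$(1-\eta+\eta e^{-12\varepsilon})X_{l-1}\le\mathbb E[X_l\mid\text{earlier layers}]\le(1-\eta+\eta e^{12\varepsilon})X_{l-1}.\tag{8}$$
Both factors are $e^{O(\varepsilon\eta)}$. Iteration proves the bound on $F_l$.

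For the energy, replace $g_l(A)$ by $(I-A)g_l(A)$. The matrix $M_l-\Sigma_l$ is entrywise nonnegative with zero diagonal. Hence
$$0\le\operatorname{tr}((I-A)M_l)\le\operatorname{tr}((I-A)\Sigma_l).$$
So (8) holds with lower factor $1-\eta$, which proves the bound on $\mathcal E_l$.

For concentration, let $O$ be either $g_l(A)$ or $(I-A)g_l(A)$. The corresponding $X_l$ is an average of $m_l$ conditionally i.i.d. terms $\sigma(z)^\top O\sigma(z)$. Each is at most $Cz^\top Oz$, because $\sigma$ is positively homogeneous and $\sqrt2$-Lipschitz, and
$$z^\top(I-A)z=\tfrac12\sum_{i,j}A_{ij}u_iu_j(z_i/u_i-z_j/u_j)^2 .$$
Also $\mathbb E_z(z^\top Oz)^2\le3X_{l-1}^2$, while the conditional mean of $X_l$ is at least $X_{l-1}/2$.

Let $\xi_l$ be $X_l$ divided by its conditional mean, with $0/0=1$. It has conditional mean $1$ and conditional variance at most $C/m_l$. The martingale $\xi_1\cdots\xi_l$ thus has variance at most $\exp(C\sum_l1/m_l)-1$. By Doob's inequality, it stays in $[\frac12,\frac32]$ with the stated probability.

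**(b)** For random signs, $\mathbb E\,r^\top S_Lr=\operatorname{tr}S_L$. The matrices $\widetilde S_l$ and $\Psi_l(S_{l-1})$ are PSD with equal traces. So the factors in (8) also bound the successive ratios of $\operatorname{tr}(G_{k,l}(A)^{-1}S_l)$, which starts at $1$. For the last assertion, drop $\widetilde S_l$ to get $T_L\succeq(1-\eta)^{L-k}G_{k,L}(A)$.

**(c)** Use (7) with $\eta_l\le\eta$.

**(d)** Dropping $\widetilde S_l$ gives $\mathcal I^{0,L}_{ij}\ge(1-\eta)^L\Lambda^{0,L}_{ij}$. The first claim follows from (6).

For the second, $\Phi$ has degree $L$, so the girth condition lets us compute $\Lambda^{0,L}$ on the infinite $\Delta$-regular tree rooted at $j$. The spectral measure $\nu$ of $A$ at the root has a density (Kesten, 1959). Choose $M=M(\Delta)$ so that the set $\mathcal X$ where the density is at most $M$ satisfies $\nu(\mathcal X^c)\le e^{-6}/8$.

Let $\psi_0,\psi_1,\dots$ be the orthonormal polynomials of $\nu$, with positive leading coefficients. By radial symmetry, $\psi_p(A)e_j$ is the normalized indicator of the sphere of radius $p$. The total linear influence on that sphere is therefore $\|\int\Phi\psi_p\,d\nu\|^2$.

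Split each integral over $\mathcal X^c$ and $\mathcal X$. Bessel's inequality on the first part and the Schur test on the second give
$$\sum_{p\le R}\Big\|\int\Phi\psi_p\,d\nu\Big\|^2\le2e^3\nu(\mathcal X^c)+2(R+1)\sup_{|\lambda|\le1}\int_{\mathcal X}|\langle\Phi(\lambda),\Phi(\mu)\rangle|\,d\nu(\mu).$$
By (5), this is at most $e^{-3}/4+CM(R+1)/(\varepsilon\sqrt L)$. For small enough $\kappa_\Delta$, it is at most $e^{-3}/2$. The sum over all spheres is $\int G_{0,L}\,d\nu\ge e^{-6\varepsilon}\ge e^{-3}$. So at least half of it lies beyond radius $R$. ∎

### A.6 Theorem 4.3

**(a)** We construct an energy that the linear part conserves and that ReLU can only decrease. Let $g_l=1/G_{0,l}$ and
$$\chi(\lambda)=\frac{1-\lambda}{1-\lambda/2}=1-\sum_{p\ge1}2^{-p}\lambda^p .$$
Write $g_l=1+\sum_{p\ge1}g_{l,p}\lambda^p$. Exponentiating the series of Lemma 4.1 gives
$$\sum_{p\ge1}2^p|g_{l,p}|\le\zeta:=\exp\Big(\frac{6\varepsilon_1}{1-2\varepsilon_1}\Big)-1<\frac25 .$$
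The series $\chi g_l$ has constant term $1$. For $p\ge1$, its coefficient of $\lambda^p$ is
$$-2^{-p}\Big(1+\sum_{1\le t<p}2^tg_{l,t}-2^pg_{l,p}\Big),$$
and the bracket lies in $[1-\zeta,1+\zeta]$.

By Lemma 3.1, $N_l=\mathbb E[K_l-\Sigma_l]$ is entrywise nonnegative with zero diagonal. Define
$$X_l=\mathbb E\operatorname{tr}(g_l(A)K_l),\qquad Y_l=\mathbb E\operatorname{tr}((\chi g_l)(A)K_l),\qquad J_l=\sum_{p\ge1}2^{-p}\operatorname{tr}(A^pN_l).$$
Every term of $J_l$ is nonnegative. By (1), the increments of $X_l$ and $Y_l$ are $\operatorname{tr}(g_l(A)N_l)$ and $\operatorname{tr}((\chi g_l)(A)N_l)$. Since $\operatorname{tr}N_l=0$,
$$|X_l-X_{l-1}|\le\zeta J_l,\qquad(1-\zeta)J_l\le Y_{l-1}-Y_l\le(1+\zeta)J_l.\tag{9}$$
On $[-1,1]$ we have $0\le\chi\le\frac43$, so $Y_l\ge0$ and $Y_0\le\frac43F_0$. Summing (9) gives
$$|X_l-F_0|\le\frac{4\zeta}{3(1-\zeta)}F_0\le\min\Big(\frac89,\,C\varepsilon_1\Big)F_0 .$$
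Since $X_l$ is within a factor $e^{6\varepsilon_1}$ of $F_l$, this proves (a).

**(b)** Oppenheim's inequality states that $\det(Q\odot T)\ge\det T$ when $Q$ is a correlation matrix and $T$ is PSD (Horn & Johnson, 2013). Apply it in the eigenbasis of $A$ to the correlation matrix $(\rho_l(\lambda,\mu))$. Then apply it in the node basis to $(1-\eta_l)\mathbf 1\mathbf 1^\top+\eta_lQ_l$. Together these give $\det T_l\ge\det q_l(A)\det T_{l-1}$. Hence
$$\frac{\operatorname{tr}T_L}n\ge(\det T_L)^{1/n}\ge(\det G_{k,L}(A))^{1/n}\ge e^{-6\varepsilon_1}.$$

**(c)** All matrices are now deterministic. Constants, including those implied by $\asymp$, may depend on the graph, the input and the scales. Since $\chi\asymp1-\lambda$ and $\gamma>0$,
$$Y_l\asymp\mathcal E_l,\qquad Y_{l-1}\asymp\operatorname{tr}((I-uu^\top)\Sigma_l).$$
All entries of $\sum_{p\ge1}2^{-p}A^p$ are positive, so $J_l\asymp\|N_l\|$. By (9), $Y_l$ decreases to a limit $Y_\infty$, and $\sum_lJ_l<\infty$.

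*Step 1: the embeddings align.* Write $\widehat K_l=g_l(A)^{1/2}K_l\,g_l(A)^{1/2}$ in an eigenbasis of $A$. Its entries are bounded by (a), and they satisfy
$$\widehat K_l(\lambda,\mu)=\rho_l(\lambda,\mu)\widehat K_{l-1}(\lambda,\mu)+O(J_l).$$
Iterate from $\lfloor l/2\rfloor$ to $l$, using (5), (9) and $\varepsilon_l^2\ge\kappa/\sqrt l$. For $\lambda\ne\mu$ this gives
$$|\Sigma_{l+1}(\lambda,\mu)|\le C|\widehat K_l(\lambda,\mu)|\le C\big(e^{-\kappa\sqrt l}+Y_{\lfloor l/2\rfloor}-Y_\infty\big).\tag{10}$$
Every limit point $\Sigma$ of $\Sigma_l$ therefore commutes with $A$. It is nonzero by (a).

Since $N_l\to0$, a vector $z\sim N(0,\Sigma)$ satisfies $\mathbb E|z_iz_j|=\mathbb Ez_iz_j$ for all $i,j$. So no vector in the range of $\Sigma$ has coordinates of opposite signs. A subspace of dimension two contains a nonzero vector orthogonal to $\mathbf 1$, and such a vector has both signs. The range is thus a line spanned by a nonnegative vector.

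That vector is an eigenvector of $A$ and is not orthogonal to $u$, so it is a multiple of $u$. Consequently $Y_\infty=0$ and $\theta_l\to0$. For large $l$, we also have $(\Sigma_l)_{ii}\asymp1$ and $u^\top\Sigma_lu\asymp1$.

*Step 2: energy and angles.* Represent $\Sigma_l$ as the Gram matrix of vectors $v_i$ with pairwise angles $\theta_{ij}$. The arc-cosine formula (Cho & Saul, 2009) gives
$$(N_l)_{ij}=\frac1\pi\|v_i\|\|v_j\|(\sin\theta_{ij}-\theta_{ij}\cos\theta_{ij}).$$
With (9), this shows that for large $l$,
$$Y_{l-1}-Y_l\asymp\theta_l^3.\tag{11}$$

Put $\bar v=\sum_iu_iv_i$. Then $Y_{l-1}\asymp\sum_i\|v_i-u_i\bar v\|^2$. Split each $v_i-u_i\bar v$ into two components.

The component orthogonal to $\bar v$ has length $\|v_i\|\sin\angle(v_i,\bar v)$. For large $l$, the largest of these angles lies in $[\theta_l/2,\theta_l]$, because $\bar v$ is a positive combination of the $v_i$.

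The component along $\bar v$ is $((I-uu^\top)\Sigma_lu)_i/\|\bar v\|$. It is controlled by (10), because the eigenvalue $1$ is simple. Thus, for large $l$,
$$\kappa\theta_l^2\le Y_{l-1}\le C\big(\theta_l^2+Y_{\lfloor(l-1)/2\rfloor}^2+e^{-\kappa\sqrt l}\big).\tag{12}$$

*Step 3: the rate.* The input is not smooth, so $Y_0>0$. Since $K_l\succeq\Sigma_l/2$, we have $Y_l\ge Y_{l-1}/2>0$. By (11) and (12), $Y_{l-1}-Y_l\le CY_{l-1}^{3/2}$ for large $l$. The increments of $Y_l^{-1/2}$ are therefore bounded, and $Y_l\ge\kappa/l^2$.

For the upper bound, take $k$ large and consider $2k<l\le4k$.

- If $\theta_l^2\ge Y_k^2+e^{-\kappa\sqrt k}$ for all these $l$, then (11) and (12) give $Y_{l-1}-Y_l\ge\kappa Y_{l-1}^{3/2}$ throughout the range. Each increment of $Y_l^{-1/2}$ is then bounded below, so $Y_{4k}\le C/k^2$.
- If the inequality fails for some $l$, then (12) gives $Y_{4k}\le Y_{l-1}\le C(Y_k^2+e^{-\kappa\sqrt k})$.

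Since $Y_k\to0$, in both cases $Y_{4k}\le Y_k/32+C/k^2$ for large $k$. Hence $k^2Y_k$ is bounded along the powers of $4$. By monotonicity, $Y_l\le C/l^2$ for all $l\ge1$. This proves $\mathcal E_l\asymp l^{-2}$.

*Step 4: gradients and influence.* By (12), $\theta_l\le C/l$, and so $\eta_l\le C/l$. The bound on $B_k(r)$ follows from (7). Finally, dropping the PSD second term in Lemma 3.2 gives
$$\mathcal I_{ij}^{k,2k}\ge\Lambda_{ij}^{k,2k}\prod_{k<l\le2k}(1-\eta_l).$$
The product is bounded below uniformly in $k$. Since $\varepsilon_{2k}^2k\to\infty$, (6) bounds $\Lambda_{ij}^{k,2k}$ below for all large $k$. ∎
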